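\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\av}{x_{\rm av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Optimization with Independent Inexact Oracles:\\ How Far the Errors Average Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Zhu, Zhang and Tang showed that the distributed subgradient method with $m$ local $(\delta,L)$-oracles reaches accuracy $m\delta$. We determine how much of the factor $m$ disappears when the oracles are independent and unbiased. Each agent draws, once, a convex $L$-smooth surrogate within $\delta$ of its objective on $\R^n$, with bounded and unbiased gradients. Suppose the $m\delta$-optimal points lie in a given ball of radius $R$, and $\kappa=LR^2/\delta\geq16$. For connected graphs and the usual diminishing steps, the worst-case expected error of the limit is, up to absolute constants,
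\[
\delta\min\big\{m,\ \sqrt{m\min\{n,\kappa\}}+(n-1)\ln\kappa\big\}.
\]
Thus the errors average out on the line. In the plane, for large $\kappa$, the error can be arbitrarily close to $m\delta$ for every realization of the oracles. The best order achievable by any method is $\delta\sqrt{m\min\{m,n,\kappa\}}$, and a simple variant of the distributed rule attains it in the limit.

\section{Introduction}

Suppose that $m$ agents hold convex functions $f_1,\dots,f_m$ and wish to solve
\begin{align}\label{prob}
\min_{x\in\R^n} f(x)=\sum_{i=1}^m f_i(x)
\end{align}
by communicating with their neighbors. The basic algorithm for this task is the distributed subgradient method \cite{NO}. Zhu, Zhang and Tang \cite{ZZT} analyzed it when each agent has only a $(\delta,L)$-oracle in the sense of \cite{DGN}. For steps that are square summable but not summable, they proved that the average estimate satisfies
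\begin{align}\label{zzt}
\liminf_{k\to\infty}f(\av(k))\leq f^*+m\delta.
\end{align}

The factor $m$ comes from adding the local errors as though they all pointed the same way. However, an agent often builds its oracle from its own measurements or its own random seed. Its error then persists through the iterations, but it is independent of the errors of the other agents. If the errors are also unbiased, one expects cancellation over the network and an error of order $\sqrt m\,\delta$. This leads to the question of the paper: {\it How far can \eqref{zzt} be improved when the local oracles are independent and unbiased?}

We study oracles given by smooth convex surrogates, which is the type of oracle in the numerical example of \cite{ZZT}. The agents then converge to a minimizer of a sum of independent convex functions, so the closest earlier work concerns empirical risk minimization. Shalev-Shwartz et al.\ \cite{SSSS} showed that empirical minimizers can fail in dimension exponential in $m$. Feldman \cite{Fel} showed that some empirical minimizer can fail in dimension linear in $m$, even for smooth losses, and in the plane if the losses are bounded but not uniformly Lipschitz. Burla and Livni \cite{BL} made all empirical minimizers fail in linear dimension, using nonsmooth losses.

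In the other direction, Zhang, Yang and Jin \cite{ZYJ} for smooth losses, and Carmon, Livni and Yehudayoff \cite{CLY} for Lipschitz losses, proved upper bounds that read $\sqrt m+n$ in the scaling of \eqref{prob}, up to logarithms. These bounds involve the size or Lipschitz constant of the losses, which the oracle accuracy does not control. They also leave a logarithmic gap to the lower bounds just mentioned.

Our contributions are as follows. They concern independent, unbiased surrogates with bounded gradients and condition number $\kappa=LR^2/\delta\geq16$, as specified in Assumptions \ref{a:oracle}--\ref{a:graph}.
\begin{itemize}
\item We find the worst-case expected limiting error up to absolute constants, simultaneously in $m$, $n$ and $\kappa$ (Theorem \ref{t:main}). It is
\[
\delta\min\{m,\sqrt{m\min\{n,\kappa\}}+(n-1)\ln\kappa\}.
\]
In particular, a logarithm is necessary when $n\geq2$. It involves only $\kappa$, and it does not multiply the square-root term. The lower bound uses identically distributed oracles.
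\item We show that the constant $1$ in \eqref{zzt} cannot be reduced uniformly in $\kappa$, even for such oracles and $n=2$ (Theorem \ref{t:plane}). For $n=1$, the case in which the proofs of \cite{ZZT} are written, the expected error is at most $\sqrt{2\pi m}\,\delta$.
\item Adapting standard testing and stability arguments, we show that the best order for any method is $\delta\sqrt{m\min\{m,n,\kappa\}}$, and we attain it by a distributed rule (Theorem \ref{t:opt}). Hence the original rule can lose a factor of order $\sqrt m$.
\end{itemize}

Section \ref{s:pre} collects notation and standard tools, and Section \ref{s:rule} describes the model. The upper bound is proved in Section \ref{s:upper} and matched by examples in Section \ref{s:lower}. Section \ref{s:mod} treats the modified rule, and Section \ref{s:con} concludes.

\section{Preliminary}\label{s:pre}

\subsection{Notation}

We use the Euclidean norm, and $\mathrm{col}(\cdot)$ stacks its arguments into a column. The letter $c$ denotes a positive absolute constant that may change from line to line. We write $A\asymp B$ if $A/B$ lies between two such constants. No attempt is made to optimize them.

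\subsection{Smooth surrogate and inexact oracle}

A function is $L$-smooth if its gradient is $L$-Lipschitz. A $(\delta,L)$-oracle for a convex function $\varphi$ assigns to each $x$ a number $a$ and a vector $g$ with
\[
0\leq \varphi(y)-a-\ip{g}{y-x}\leq \tfrac L2\|y-x\|^2+\delta\qquad\text{for all }y.
\]
If $\psi$ is convex and $L$-smooth and $\varphi-\delta\leq\psi\leq\varphi$, then $(\psi(x),\nabla\psi(x))$ is such an oracle. We call $\psi$ a surrogate of $\varphi$.

\subsection{Probabilistic tools}

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of everything else. Besides the inequalities of Hoeffding and Pinsker, we use the following standard facts. See \cite{BLM} for the first three and \cite{BGL,LR} for the last.
\begin{itemize}
\item[(P1)] For independent, uniformly bounded, continuous random functions $Y_i$ on a compact subset of $\R^n$, $\E\sup\sum_i(\E Y_i-Y_i)\leq2\,\E\sup\sum_i\sigma_iY_i$.
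\item[(P2)] If $A\subset\R^m$ is bounded and $\chi\colon\R\to\R$ is $1$-Lipschitz, then $\E\sup_{a\in A}\sum_i\sigma_i\chi(a_i)\leq\E\sup_{a\in A}\sum_i\sigma_ia_i$.
\item[(P3)] For any $v_1,\dots,v_m\in\R^n$, $\E\sup_{w,t}\sum_i\sigma_i{\bf 1}\{\ip{v_i}{w}>t\}\leq c\sqrt{nm}$. This is the Vapnik--Chervonenkis bound for half-spaces.
\item[(P4)] Let $F$ be convex with Lipschitz gradient, let $T>0$, and let $e^{-F/T}$ be integrable. With $\mathsf B$ a standard Brownian motion, the diffusion $dX_t=-\nabla F(X_t)dt+\sqrt{2T}\,d\mathsf B_t$ has the invariant law $\pi\propto e^{-F/T}$. It converges to $\pi$ in total variation from every initial law.
\end{itemize}

\section{Distributed Rule with Independent Oracles}\label{s:rule}

Before the iterations begin, agent $i$ draws a random function $F_i$. Its oracle answers each later query $x$ with $(F_i(x),\nabla F_i(x))$. We put $F=\sum_iF_i$.

\begin{ass}\label{a:oracle}
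The functions $F_1,\dots,F_m$ are independent. Every realization of $F_i$ is convex and $L$-smooth and satisfies $f_i-\delta\leq F_i\leq f_i$. Moreover, $\E\nabla F_i(x)=\nabla f_i(x)$ for all $x$.
\end{ass}

\begin{ass}\label{a:bound}
There is a constant $C$ with $\|\nabla F_i(x)\|\leq C$ for all $i$, $x$ and all realizations. The function $f$ attains its minimum $f^*$, and $S=\{x: f(x)\leq f^*+m\delta\}$ lies in the closed ball of radius $R$ about the origin.
\end{ass}

Our error bounds will not depend on $C$. We write $\kappa=LR^2/\delta$. The assumptions imply that $f_i-\E F_i$ is constant, so $f_i$ is $L$-smooth. Therefore $S$ contains a ball of radius $\sqrt{2\delta/L}$, and $\kappa\geq2$.

For an example of Assumption \ref{a:oracle}, let $f_i(x)=\E\,\varrho(\ip{a_i}{x}-y_i)$. Here $\varrho$ is a Huber loss of slope at most one, and the responses $y_i$ are independent, each in an interval of length $\delta/2$. One measurement of $y_i$ gives the surrogate $F_i(x)=\varrho(\ip{a_i}{x}-y_i)-\delta/2$.

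The rule of \cite{ZZT} now reads
\begin{align}\label{rule}
x_i(k+1)=\sum_{j=1}^m w_{ij}(k)x_j(k)-\alpha_k\nabla F_i(x_i(k)).
\end{align}
We keep the network and step size conditions of that paper.

\begin{ass}\label{a:graph}
The weights, steps and initial states are deterministic. Each matrix $[w_{ij}(k)]$ is doubly stochastic. Its entries are at least a fixed $\eta>0$ on the diagonal and on the edges of a connected undirected graph $\mathcal G_k$, and are zero elsewhere. The steps are positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{ass}

Let $\av(k)=\frac1m\sum_ix_i(k)$ and $d_k^2=\sum_i\|x_i(k)-\av(k)\|^2$. Under Assumption \ref{a:graph}, any recursion $x_i(k+1)=\sum_jw_{ij}(k)x_j(k)+u_i(k)$ obeys the standard consensus estimate
\begin{align}\label{cons}
d_{k+1}\leq K\Big(q^kd_1+\sum_{j=1}^kq^{k-j}\max_i\|u_i(j)\|\Big),
\end{align}
where $K$ and $q\in(0,1)$ depend only on $m$ and $\eta$; see \cite{NO} or the proof of \cite[Lemma 1]{ZZT}. Also, convexity and smoothness give, for all $x,y,x_1,\dots,x_m$,
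\begin{align}\label{three}
\sum_i\ip{\nabla F_i(x_i)}{x-y}\geq F(x)-F(y)-\frac L2\sum_i\|x-x_i\|^2.
\end{align}
These two inequalities identify the limit of the rule by a known argument.

\begin{lemma}\label{l:conv}
Under Assumptions \ref{a:oracle}--\ref{a:graph}, for every realization, all sequences $\{x_i(k)\}$ in \eqref{rule} converge to a common minimizer $\hat x$ of $F$.
\end{lemma}
\begin{proof}
Since $S$ is bounded, $f$ and $F$ are coercive. Let $y$ minimize $F$. By \eqref{cons}, $\sum_kd_k^2<\infty$. By \eqref{three},
\[
\|\av(k+1)-y\|^2\leq\|\av(k)-y\|^2-\tfrac{2\alpha_k}{m}[F(\av(k))-F(y)]+L\alpha_kd_k^2+C^2\alpha_k^2.
\]
Hence $\|\av(k)-y\|$ converges and $\liminf_kF(\av(k))=F(y)$. Some cluster point $\hat x$ therefore minimizes $F$. Taking $y=\hat x$ gives $\av(k)\to\hat x$, and $d_k\to0$ completes the proof.
\end{proof}

Fix $m,n,\delta,L,R$ and the data in Assumption \ref{a:graph}. An {\it instance} is a choice of the $f_i$ and of the laws of the $F_i$ satisfying Assumptions \ref{a:oracle} and \ref{a:bound}. It is {\it homogeneous} if the $f_i$ coincide and the $F_i$ are identically distributed. We study
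\[
\mathcal E_{\rm rule}=\sup_{\text{instances}}\E[f(\hat x)-f^*],\qquad
\mathcal E_{\rm opt}=\inf_{X}\sup_{\text{instances}}\E[f(X)-f^*].
\]
Here $X$ ranges over all, possibly randomized, estimators that see the entire functions $F_1,\dots,F_m$. Clearly $\mathcal E_{\rm opt}\leq\mathcal E_{\rm rule}$.

Replacing each function $\varphi$ by $\varphi(Rx)/\delta$ only rescales the states and steps. {\it In all remaining proofs and lemmas we therefore take $\delta=R=1$ and $L=\kappa$.} The errors $e_i=F_i-\E F_i$ then satisfy
\begin{align}\label{err}
\E e_i(x)=0,\qquad |e_i(x)-e_i(y)|\leq1,\qquad \|\nabla e_i(x)\|^2\leq2\kappa.
\end{align}
For the last bound, note that $e_i$ is a convex function minus a $\kappa$-smooth one. Thus $1\geq e_i(x+v/\kappa)-e_i(x)\geq\|v\|^2/(2\kappa)$ for $v=\nabla e_i(x)$.

\section{Error Analysis}\label{s:upper}

Fix a minimizer $x^*$ of $f$, and put $D(x)=f(x)-f^*$ and $\Delta_i(x)=e_i(x)-e_i(x^*)$. Then
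\begin{align}\label{basic}
F(x)-F(x^*)=D(x)+\sum_i\Delta_i(x).
\end{align}
We split $\Delta_i$ into a clipped linear part and a remainder. Let $\chi$ be the projection of $\R$ onto $[-2,2]$, and define
\[
v_i=\nabla e_i(x^*),\qquad \ell_i(x)=\ip{v_i}{x-x^*},\qquad r_i(x)=\Delta_i(x)-\chi(\ell_i(x)).
\]
Truncating the linearization at the optimum is an idea from \cite{CLY}. We apply it to the nonconvex error $e_i$ instead of the loss, so that the truncation level is set by the oracle accuracy. The remainder then has no fixed sign, but its increments have small variance wherever $D$ is small.

\begin{lemma}\label{l:var}
Suppose Assumptions \ref{a:oracle} and \ref{a:bound} hold. Let either $\rho\geq\sqrt\kappa\|x-y\|$, or $\rho=1$ and $y=x^*$. Then
\[
|r_i(x)-r_i(y)|\leq3\rho,\qquad \sum_i\E\,(r_i(x)-r_i(y))^2\leq12\rho^2\max\{D(x),D(y)\}.
\]
\end{lemma}
\begin{proof}
Let $B_i(x)=F_i(x)-F_i(x^*)-\ip{\nabla F_i(x^*)}{x-x^*}\geq0$ and $D_i=\E B_i$. Since $\nabla f(x^*)=0$, we have $\sum_iD_i=D$. Also $\Delta_i-\ell_i=B_i-D_i$, so
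\begin{align}\label{l1}
\E|\Delta_i(x)-\ell_i(x)|\leq2D_i(x).
\end{align}
As $|\Delta_i|\leq1$, we have $|r_i|\leq3$ and $|r_i|=|\chi(\Delta_i)-\chi(\ell_i)|\leq|\Delta_i-\ell_i|$. Hence $\E r_i(x)^2\leq6D_i(x)$. Since $r_i(x^*)=0$, this settles the case $\rho=1$, $y=x^*$.

In the other case, the first claim holds because $r_i$ is $2\sqrt{2\kappa}$-Lipschitz by \eqref{err}. For the second, write $r_i=(B_i-D_i)+(\ell_i-\chi(\ell_i))$. With $x_t=y+t(x-y)$,
\[
r_i(x)-r_i(y)=\int_0^1\ip{J_i(x_t)}{x-y}\,dt,\qquad J_i=\nabla B_i-\nabla D_i+{\bf 1}\{|\ell_i|>2\}\,v_i.
\]
The function $B_i$ is nonnegative and $\kappa$-smooth, so $\|\nabla B_i\|^2\leq2\kappa B_i$. It follows that $\E\|\nabla B_i-\nabla D_i\|^2\leq2\kappa D_i$. By \eqref{l1}, $\PP(|\ell_i|>2)\leq\PP(|\Delta_i-\ell_i|>1)\leq2D_i$. Therefore
\[
\E\|J_i\|^2\leq2(2\kappa D_i+4\kappa D_i)=12\kappa D_i.
\]
Apply the Cauchy--Schwarz inequality to the integral, sum over $i$, and use $D(x_t)\leq\max\{D(x),D(y)\}$.
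\end{proof}

Next we bound $V(x)=\sum_i(\E r_i(x)-r_i(x))$ by chaining, with a negative offset as in \cite{LRS}.

\begin{lemma}\label{l:chain}
Under Assumptions \ref{a:oracle} and \ref{a:bound}, $\E\sup_{x\in S}[V(x)-D(x)/2]\leq c\,n\ln\kappa$.
\end{lemma}
\begin{proof}
If $|\lambda Y|\leq1$, the inequality $e^u\leq1+u+u^2$ on $[-1,1]$ gives $\E e^{\lambda(Y-\E Y)}\leq e^{\lambda^2\E Y^2}$. Let $x,y$ and $\rho>0$ be as in Lemma \ref{l:var}. Taking $Y=r_i(y)-r_i(x)$ and $\lambda=1/(48\rho)$, and using independence, we obtain
\begin{align}\label{mgf}
\E\exp\Big(\frac{1}{48\rho}\Big[V(x)-V(y)-\frac\rho4\max\{D(x),D(y)\}\Big]\Big)\leq1.
\end{align}

For each $j\geq0$, cover $S$ by at most $N_j=(13\cdot2^j\sqrt\kappa)^n$ closed balls of radius $2^{-j}/(6\sqrt\kappa)$ that meet $S$. In the intersection of each ball with $S$, select a point minimizing $D$. For $x\in S$, let $p_j(x)$ be the selected point of a ball containing $x$, and let $p_{-1}(x)=x^*$. Then $p_j(x)\to x$ and $D(p_j(x))\leq D(x)$. Moreover, the pair $(p_j(x),p_{j-1}(x))$ satisfies the hypothesis of Lemma \ref{l:var} with $\rho=2^{-j}$.

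There are at most $N_j^2$ such pairs at level $j$. Let $\Gamma_j$ be the maximum over them of the square bracket in \eqref{mgf}. Jensen's inequality gives $\E\Gamma_j\leq96\cdot2^{-j}\ln N_j$. We also have $|\Gamma_j|\leq7m2^{-j}$, so these variables may be summed under the expectation. Since $V$ is continuous and $V(x^*)=0$,
\[
V(x)=\sum_{j\geq0}[V(p_j(x))-V(p_{j-1}(x))]\leq\sum_{j\geq0}\Gamma_j+\frac{D(x)}2.
\]
Finally, $\sum_j2^{-j}\ln N_j\leq c\,n\ln\kappa$ because $\kappa\geq2$.
\end{proof}

We can now state the improvement of \eqref{zzt}.

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a:oracle}--\ref{a:graph} hold. The limit $\hat x$ of rule \eqref{rule} satisfies $f(\hat x)-f^*\leq m\delta$ and
\[
\E[f(\hat x)-f^*]\leq c\,\delta\big(\sqrt{m\min\{n,\kappa\}}+(n-1)\ln\kappa\big).
\]
For $n=1$ the expectation is at most $\sqrt{2\pi m}\,\delta$.
\end{theorem}
\begin{proof}
By \eqref{basic}, $D(\hat x)\leq-\sum_i\Delta_i(\hat x)\leq m$, so $\hat x\in S$. Let
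\[
U=\sup_{x\in S}\sum_i\big[\E\chi(\ell_i(x))-\chi(\ell_i(x))\big].
\]
Since $\E\Delta_i=0$, we have $-\sum_i\Delta_i\leq U+V$ on $S$. Hence
\begin{align}\label{split}
D(\hat x)\leq2U+2\sup_{x\in S}[V(x)-D(x)/2].
\end{align}
We bound $\E U$ in two ways. By (P1), (P2), \eqref{err} and $\|x-x^*\|\leq2$ on $S$,
\[
\E U\leq4\,\E\Big\|\sum_i\sigma_iv_i\Big\|\leq4\sqrt{2\kappa m}.
\]
Alternatively, write $\chi(u)=-2+\int_{-2}^2{\bf 1}\{u>t\}\,dt$. Then (P1), followed by (P3) conditionally on the $v_i$, gives $\E U\leq c\sqrt{nm}$. With \eqref{split} and Lemma \ref{l:chain}, this proves the theorem for $n\geq2$.

Let $n=1$ and $t>0$. There are exactly two points with $D=t$, one on each side of $x^*$. If $D(\hat x)\geq t$, then one of them, say $z$, lies between $x^*$ and $\hat x$. Convexity gives $F(z)\leq F(x^*)$, so $\sum_i\Delta_i(z)\leq-t$. Hoeffding's inequality at the two points yields $\PP(D(\hat x)\geq t)\leq2e^{-t^2/(2m)}$. Integration over $t$ completes the proof.
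\end{proof}

\section{Worst-Case Examples}\label{s:lower}

In this section we show that each term in Theorem \ref{t:upper} is needed.

\subsection{Building the surrogates}

Let $H(z)=\frac\kappa2\|z\|^2$ for $\|z\|\leq2$, and $H(z)=2\kappa(\|z\|-1)$ otherwise. This function is convex and $\kappa$-smooth, and
\begin{align}\label{hub}
\lambda\|z\|-\frac{\lambda^2}{2\kappa}\leq H(z)\leq\frac\kappa2\|z\|^2\qquad(0\leq\lambda\leq2\kappa).
\end{align}
Let $P$ be a polytope in the ball $\|y\|\leq1/2$. For a continuous convex function $g$ on $P$, define
\[
\M g(x)=\min_{y\in P}\{g(y)+H(x-y)\},\qquad x\in\R^n.
\]
The map $\M$ is monotone and commutes with adding constants, so it does not increase uniform distances. By \eqref{hub}, if $g$ is $\lambda$-Lipschitz and $\lambda\leq2\kappa$, then
\begin{align}\label{close}
g-\frac{\lambda^2}{2\kappa}\leq\M g\leq g\qquad\text{on }P.
\end{align}

\begin{lemma}\label{l:inst}
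Let $\kappa\geq16$. Let $g$ be a random continuous convex function on $P$ with finitely many realizations, all taking values in one interval of length $1$. Suppose that all values of $\M g-\E\M g$ lie in a fixed interval $[a-1,a]$. Then independent copies $F_i$ of $\M g$, with $f_i=\E\M g+a$, form a homogeneous instance.
\end{lemma}
\begin{proof}
The function $\M g$ is convex. At each point it is touched from above by a function $g(y)+H(\cdot-y)$. Hence it is $\kappa$-smooth, with gradient norm at most $2\kappa$. The rest of Assumption \ref{a:oracle} is immediate. If $\|x\|>1$, then $H(x-y)>\kappa/8\geq2$ for all $y\in P$. So $\M g(x)>\M g(y_0)+1$ for any $y_0\in P$, and $f(x)>f(y_0)+m$. This gives Assumption \ref{a:bound}.
\end{proof}

\subsection{An example without cancellation}

We place a penalty at many vertices of a polytope and let each agent switch some penalties off at random, as in \cite{Fel}. Small linear terms then record the agents' draws and steer the minimizer to a vertex whose penalty every agent has switched off. Recording the sample in a linear term follows \cite{BL}. Here the record occupies two coordinates and selects a vertex along a parabola. This works in every dimension $n\geq2$ and gives the right dependence on $\kappa$.

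\begin{lemma}\label{l:trap}
Let $n\geq2$, $\kappa\geq16$ and $p\in(0,1]$, and let $1\leq s<Q$ be integers. Put
\[
\beta=p\,(1-s/Q),\qquad \Lambda=9\cdot2^{24(Q+s)/n}.
\]
Let $b>0$ satisfy $b(2-\beta)<1$ and $b\Lambda^2\leq\kappa$, and let $E_0<m\beta b\,(1-b\Lambda^2/(2\kappa))$. Then there are a homogeneous instance and an event of probability $\PP({\rm Bin}(m,p)\leq s)$ on which every minimizer $x$ of $F$ satisfies $f(x)-f^*\geq E_0$.
\end{lemma}
\begin{proof}
{\it Step 1: labels.} Let $\mathcal A$ be the family of multisets of at most $s$ symbols from $\{1,\dots,Q\}$. Its size is $N=\binom{Q+s}{s}\leq2^{Q+s}$. There are integers $\nu_1,\dots,\nu_Q\in[1,N^2]$ for which the labels
\[
t(A)=1+\sum_{a\in A}\nu_a\qquad(A\in\mathcal A),
\]
counted with multiplicity, are distinct. Indeed, for independent uniform $\nu_a$, each of the fewer than $N^2$ pairs collides with probability at most $N^{-2}$. The labels lie in $\{1,\dots,M\}$, where $M=8^{Q+s}-1\geq1+sN^2$. Set $\nu_0=0$.

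{\it Step 2: the polytope.} Let $\theta=(M+1)^{-4/n}$, so that $\Lambda=9/\theta^2$. Let $a_t=t/M$ for $t=0,\dots,M$. If $n\geq4$, a maximal $\theta$-separated subset of the unit ball of $\R^{n-3}$ has at least $\theta^{-(n-3)}\geq M+1$ points, by volume. Choose distinct points $\omega_0,\dots,\omega_M$ from it and put
\[
z_t=\tfrac14\,\mathrm{col}(a_t,\ a_t^2,\ \omega_t,\ \|\omega_t\|^2).
\]
If $n\in\{2,3\}$, take $\omega_t=a_t$ and $z_t=\frac14\mathrm{col}(a_t,a_t^2)$, padded with a zero when $n=3$. These $\omega_t$ are also $\theta$-separated. In both cases $\|z_t\|\leq1/2$. Let $P$ be the convex hull of $z_0,\dots,z_M$.

Both $\omega_{j}$ and $\|\omega_{j}\|^2$ appear among the coordinates of $4z_{j}$. Expanding the square below therefore defines affine functions $h_t$ with
\[
h_t(z_{j})=1-\frac{\|\omega_{j}-\omega_t\|^2}{\theta^2},\qquad\|\nabla h_t\|\leq\frac{\sqrt{80}}{\theta^2}\leq\Lambda.
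\]
Thus $h_t(z_t)=1$, $h_t(z_j)\leq0$ for $j\neq t$, and $h_t\leq1$ on $P$.

{\it Step 3: the oracles.} For $o\in[0,1]^{\mathcal A}$, define
\[
G_o(y)=b\max\Big\{0,\ \max_{A\in\mathcal A}\big[h_{t(A)}(y)-o_A\big]\Big\}\in[0,b],\qquad y\in P.
\]
Each agent independently draws a symbol $\xi$, which is $0$ with probability $1-p$ and otherwise uniform on $\{1,\dots,Q\}$. Let $o_A(\xi)=1$ if $\xi=0$ or $\xi\in A$, and $o_A(\xi)=0$ otherwise. Then $\PP(o_A(\xi)=0)\geq\beta$ for every $A$. The agent's surrogate is $\M g_\xi$, where
\[
g_\xi(y)=G_{o(\xi)}(y)+\tau\ip{u_\xi}{y},\qquad
u_\xi=\mathrm{col}\Big(-\frac{2(\nu_\xi+1/m)}{M},\ \frac1m,\ 0,\dots,0\Big).
\]
We let $\tau\downarrow0$ with all other data fixed. Uniformly on $\R^n$, we have $\M g_\xi=\M G_{o(\xi)}+O(\tau)$.

For every $o$, monotonicity gives $\M G_0-b\max_Ao_A\leq\M G_o\leq\M G_0$. Also, $\M G_o(x)$ is convex in $o$, being the minimum over $y$ of a function jointly convex in $(y,o)$. Jensen's inequality thus yields
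\[
\M G_0-b(1-\beta)\leq\E\,\M G_{o(\xi)}\leq\M G_0.
\]
Hence all values of $\M g_\xi-\E\M g_\xi$ lie in an interval of length $b(2-\beta)+O(\tau)$. The values of $g_\xi$ lie in an interval of length $b+O(\tau)$. So Lemma \ref{l:inst} applies for small $\tau$.

{\it Step 4: location of the minimizers.} Consider the event that at most $s$ of the symbols $\xi_1,\dots,\xi_m$ are nonzero. These form a multiset $A\in\mathcal A$. Put $t=t(A)$ and $u=\sum_iu_{\xi_i}=\mathrm{col}(-2a_t,1,0,\dots,0)$. Since
\[
4\ip{u}{z_j}=(a_j-a_t)^2-a_t^2,
\]
the point $z_t$ is the unique minimizer of $\ip{u}{\cdot}$ on $P$. Every agent has $o_A(\xi_i)=1$, so $G_{o(\xi_i)}(z_t)=0$ and $F(z_t)\leq\tau\ip{u}{z_t}$.

Let $x$ minimize $F$, and let $x'$ be its projection onto $P$. For $y\in P$, both $\|y-x'\|$ and $\|x-x'\|$ are at most $\|x-y\|$. Using $G_o\geq0$ and \eqref{hub}, we get for small $\tau$
\begin{align*}
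g_\xi(y)+H(x-y)&\geq\tau\ip{u_\xi}{x'}+\tfrac12H(x-x')+\big[\tfrac12H(x-y)-\tau\|u_\xi\|\|x-y\|\big]\\
&\geq\tau\ip{u_\xi}{x'}+\tfrac12H(x-x')-\tau^2\|u_\xi\|^2/\kappa.
\end{align*}
Minimize over $y$, sum over the agents, and use $F(x)\leq F(z_t)$. This gives
\[
\tau\ip{u}{x'-z_t}+\tfrac m2H(x-x')\leq O(\tau^2).
\]
Both terms are nonnegative. Hence $x-x'\to0$ and, by compactness, $x'\to z_t$. The convergence is uniform over all minimizers and over the finitely many outcomes in the event.

{\it Step 5: the true cost.} All labels are positive, so $\M G_o(z_0)=0$ for every $o$. Keep $A$ fixed and let $\xi$ be a fresh symbol. Always $\M G_{o(\xi)}(z_t)\geq0$. With probability at least $\beta$ we have $o_A(\xi)=0$, and then \eqref{close} with $\lambda=b\Lambda\leq\kappa$ gives $\M G_{o(\xi)}(z_t)\geq b-b^2\Lambda^2/(2\kappa)$. Therefore
\[
f(z_t)-f^*\geq f(z_t)-f(z_0)\geq m\beta b\Big(1-\frac{b\Lambda^2}{2\kappa}\Big)-O(\tau).
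\]
Since $f$ is $2\kappa m$-Lipschitz, Step 4 gives the claim for small $\tau$.
\end{proof}

The first consequence is that \eqref{zzt} is sharp, including its constant.

\begin{theorem}\label{t:plane}
Let $n\geq2$, $m\geq1$, $0<\e<1/3$ and $\kappa\geq81\e^{-1}2^{96m/(\e n)}$. There is a homogeneous instance such that, under Assumption \ref{a:graph}, rule \eqref{rule} satisfies
\[
\lim_{k\to\infty}f(\av(k))\geq f^*+(1-3\e)m\delta
\]
for every realization of the oracles.
\end{theorem}
\begin{proof}
In Lemma \ref{l:trap} take $p=1$, $s=m$, $Q=\lceil m/\e\rceil$ and $b=1-\e$. Then $\beta\geq1-\e$ and $b(2-\beta)\leq1-\e^2$. Since $Q+s\leq2m/\e$, we have $\Lambda^2\leq\e\kappa$. The event in the lemma contains every outcome, and $(1-\e)^2(1-\e/2)>1-3\e$. Now apply Lemma \ref{l:conv}.
\end{proof}

\begin{remark}
For $n=m$ and fixed $\e$, an absolute constant $\kappa$ suffices. So all exact empirical minimizers can fail in linear dimension for losses that are both smooth and Lipschitz, a case not covered by \cite{BL}. Unlike that paper, we give no polynomial bound for approximate minimizers or finite horizons. Our $\tau$ is very small, and the statement concerns the limit.
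\end{remark}

\subsection{A lower bound for every method}

The square-root term comes from the usual hypercube testing argument; compare \cite{ABRW}.

\begin{lemma}\label{l:cube}
If $\kappa\geq16$, then for every estimator $X$ there is a homogeneous instance with $\E[f(X)-f^*]\geq c\sqrt{m\min\{m,n,\kappa\}}$.
\end{lemma}
\begin{proof}
Let $d=\min\{m,n,\lfloor\kappa/2\rfloor\}$, $a=1/(2\sqrt d)$, $\gamma=\frac14\sqrt{d/m}$ and $P=[-a,a]^d\times\{0\}^{n-d}$. Fix $\vartheta\in\{\pm1\}^d$. Each agent draws a uniform index $l\in\{1,\dots,d\}$ and then a sign $\xi$ of mean $\gamma\vartheta_l$. It uses $\M g$ with $g(y)=\xi y_l/(4a)$. Since $|g|\leq1/4$, Lemma \ref{l:inst} gives an instance. The surrogate is determined by $(l,\xi)$ alone.

In this proof, subscripts on $x$ and $y$ denote coordinates. Replacing $H$ by $\frac\kappa2\|\cdot\|^2$ does not change $\M g(x)$ for $\|x\|\leq1$ and does not decrease it elsewhere. After this replacement the minimization separates, and $\E\M g(x)$ becomes
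\[
\sum_{l\leq d}\phi_l(x_l)+\frac\kappa2\sum_{l>d}x_l^2
\]
with convex functions $\phi_l$. For $|t|\leq a/2$ and $|\lambda|\leq1/(4a)$, the condition $\kappa\geq2d$ gives
\[
\min_{|y|\leq a}\{\lambda y+\tfrac\kappa2(t-y)^2\}=\lambda t-\lambda^2/(2\kappa).
\]
So $\phi_l$ has slope $\gamma\vartheta_l/(4ad)$ on $[-a/2,a/2]$. By convexity, $\phi_l(t)-\inf\phi_l\geq\gamma/(8d)$ whenever $\vartheta_lt\geq0$. Consequently
\begin{align}\label{ham}
f(x)-f^*\geq\frac{m\gamma}{8d}\,\#\{l\leq d:\vartheta_lx_l\geq0\}
\end{align}
for $\|x\|\leq1$. It also holds for $\|x\|>1$, where $f(x)-f^*>m$.

If two sign vectors differ in one coordinate, the relative entropy between the corresponding laws of all $m$ draws is
\[
\frac md\,\gamma\ln\frac{1+\gamma}{1-\gamma}\leq\frac{4m\gamma^2}{d}=\frac14.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Thus $\PP(\vartheta_lX_l\geq0)\geq1/4$ for each $l$ when $\vartheta$ is uniform. By \eqref{ham}, some $\vartheta$ gives expected error at least $m\gamma/32=\sqrt{md}/128$.
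\end{proof}

Combining the two examples gives our main theorem.

\begin{theorem}\label{t:main}
Let $m,n\geq1$ and $\kappa\geq16$, and suppose Assumption \ref{a:graph} holds. Over the instances satisfying Assumptions \ref{a:oracle} and \ref{a:bound},
\[
\mathcal E_{\rm rule}\asymp\delta\min\big\{m,\ \sqrt{m\min\{n,\kappa\}}+(n-1)\ln\kappa\big\}.
\]
The same holds if only homogeneous instances are allowed.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{t:upper}. Lemma \ref{l:cube} with $X=\hat x$ gives $\mathcal E_{\rm rule}\geq c\min\{m,\sqrt{m\min\{n,\kappa\}}\}$. It remains to prove $\mathcal E_{\rm rule}\geq c\min\{m,n\ln\kappa\}$ for $n\geq2$. In Lemma \ref{l:trap} take
\[
s=\min\Big\{m,\Big\lceil\frac{n\log_2\kappa}{144}\Big\rceil\Big\},\qquad Q=2s,\qquad p=\frac{s}{2m},\qquad b=2^{-79}.
\]
Then $\Lambda^2=81\cdot2^{144s/n}\leq81\cdot2^{72}\kappa\leq\kappa/b$ and $\beta=s/(4m)$. We may therefore choose $E_0=bs/10$. By Markov's inequality, the event has probability at least $1/2$. Hence $\mathcal E_{\rm rule}\geq bs/20$, as required.
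\end{proof}

\begin{remark}
The proofs use only that $\hat x$ is a minimizer of $F$ computed from the oracles. Theorem \ref{t:main} therefore holds for every method that always converges to such a minimizer. Faster consensus or a different choice among the minimizers cannot change the order.
\end{remark}

\section{A Modified Distributed Rule}\label{s:mod}

To remove the term $(n-1)\ln\kappa$, the agents must avoid minimizing $F$ exactly. Consider
\begin{align}\label{mod}
x_i(k+1)=\sum_{j=1}^mw_{ij}(k)x_j(k)-\alpha_k\big[\nabla F_i(x_i(k))+\mu x_i(k)\big]+\sqrt{2T\alpha_k}\,\zeta_i(k),
\end{align}
where the $\zeta_i(k)$ are standard Gaussian vectors, independent of each other and of the oracles. Both added terms are familiar. The stability of regularized minimizers is from \cite{BE,SSSS}, that of Gibbs laws appears in \cite{RRT}, and decentralized Langevin iterations are studied in \cite{GGHZ}. We show that they give the optimal order in the present model.

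\begin{theorem}\label{t:opt}
Suppose Assumptions \ref{a:oracle}--\ref{a:graph} hold. For every agent $i$, rule \eqref{mod} has the following properties.
\begin{itemize}
\item[a)] If $T=0$ and $\mu=\delta R^{-2}\sqrt{8\kappa/m}$, then $\lim_k\E f(x_i(k))\leq f^*+\delta\sqrt{8\kappa m}$.
\item[b)] If $\mu=0$ and $T=\delta\sqrt{m/(2n)}$, then $\lim_k\E f(x_i(k))\leq f^*+\delta\sqrt{2nm}$.
\item[c)] If $\kappa\geq16$, then $\mathcal E_{\rm opt}\asymp\delta\sqrt{m\min\{m,n,\kappa\}}$. This order is attained in the limit by a), by b), or by $\mu=T=0$, according as $\kappa$, $n$ or $m$ is smallest.
\end{itemize}
\end{theorem}
\begin{proof}
A prime will indicate that one $F_i$ has been replaced by an independent copy $F_i'$.

a) Once $\alpha_k\mu\leq\eta$, we have $\|x_i(k+1)\|\leq(1-\alpha_k\mu)\max_j\|x_j(k)\|+\alpha_kC$. So the iterates are bounded by a deterministic constant. The proof of Lemma \ref{l:conv}, applied to $F_i+\frac\mu2\|\cdot\|^2$, shows that they converge to the minimizer $x_\mu$ of $F+\frac{m\mu}2\|\cdot\|^2$. This point satisfies $F(x_\mu)-F(x^*)\leq m\mu/2$.

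By \eqref{err}, $F_i'-F_i$ is $2\sqrt{2\kappa}$-Lipschitz. Strong convexity then gives $\|x_\mu-x_\mu'\|\leq2\sqrt{2\kappa}/(m\mu)$. Since $\E e_i(x_\mu')=0$, we get $-\E e_i(x_\mu)\leq4\kappa/(m\mu)$. Thus \eqref{basic} yields
\[
\E D(x_\mu)\leq\frac{m\mu}2+\frac{4\kappa}\mu=\sqrt{8\kappa m},
\]
and bounded convergence proves a).

b) We first estimate the error of the law $\pi\propto e^{-F/T}$. The function $F$ grows at least linearly and has bounded gradient. Convexity and integration by parts give
\[
\int[F-F(x^*)]\,d\pi\leq\int\ip{\nabla F(x)}{x-x^*}\,d\pi(x)=nT.
\]
For $0\leq t\leq1$, let $\pi_t\propto\exp(-[F+t(F_i'-F_i)]/T)$. The range of $e_i$ has length at most $1$, and $|F_i'-F_i|\leq1$. Hence
\[
\Big|\frac{d}{dt}\int e_i\,d\pi_t\Big|=\frac{|{\rm Cov}_{\pi_t}(e_i,F_i'-F_i)|}{T}\leq\frac1{2T}.
\]
As $\pi_1$ is independent of $F_i$, we have $\E\int e_i\,d\pi_1=0$. By \eqref{basic},
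\begin{align}\label{gibbs}
\E\int D\,d\pi\leq nT+\frac m{2T}=\sqrt{2nm}.
\end{align}

It remains to show $\E f(x_i(k))\to\E\int f\,d\pi$. Condition on the oracles. Below, $K$ denotes constants independent of $k$ and of their realization. By \eqref{cons} and the Cauchy--Schwarz inequality, $\E d_{k+1}^2\leq K(q^k+\sum_{j\leq k}q^{k-j}\alpha_j)$. The right side is square summable. Therefore $\E d_k^2\to0$ and $\sum_k\alpha_k(\alpha_k+\E d_k^2)<\infty$.

Put $t_k=\sum_{j<k}\alpha_j/m$. Realize $\zeta_i(k)$ as the normalized increment on $[t_k,t_{k+1}]$ of a Brownian motion $\mathsf B^i$, these being independent. Let $\mathsf B=m^{-1/2}\sum_i\mathsf B^i$. On this interval define
\[
Z_t=\av(k)-(t-t_k)\sum_i\nabla F_i(x_i(k))+\sqrt{2T}\,(\mathsf B_t-\mathsf B_{t_k}).
\]
Then $Z$ is continuous and $Z_{t_k}=\av(k)$. Fix $k_0$, and let $X$ be the diffusion in (P4), driven by $\mathsf B$ and started from $X_{t_{k_0}}=Z_{t_{k_0}}$. The noise cancels in $Z-X$. By \eqref{three} and convexity of $F$,
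\begin{align*}
\frac d{dt}\|Z_t-X_t\|^2&=-2\Big\langle\sum_i\nabla F_i(x_i(k))-\nabla F(X_t),\ Z_t-X_t\Big\rangle\\
&\leq\kappa\sum_i\|Z_t-x_i(k)\|^2.
\end{align*}
The last expression has expectation at most $K(\alpha_k+\E d_k^2)$. Thus
\begin{align}\label{couple}
\sup_{t\geq t_{k_0}}\E\|Z_t-X_t\|^2\leq K\sum_{k\geq k_0}\alpha_k(\alpha_k+\E d_k^2),
\end{align}
which tends to zero as $k_0\to\infty$.

Since $\nabla F$ is monotone, the distance from $X_t$ to a stationary solution driven by the same noise is nonincreasing. Hence $X_t$ has bounded second moments. As $f$ is Lipschitz, (P4) and uniform integrability give $\E f(X_t)\to\int f\,d\pi$. Together with \eqref{couple} and $\E d_k^2\to0$, this proves the conditional convergence.

Finally, the density of $\pi$ is at most $e^{m/T}$ times the normalized density proportional to $e^{-f/T}$. So its second moment is bounded uniformly over the oracles. The two couplings with $k_0=1$ then bound the conditional second moments of $x_i(k)$ uniformly. Dominated convergence removes the conditioning, and \eqref{gibbs} proves b).

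c) The lower bound is Lemma \ref{l:cube}. For the upper bound, use the estimator $x_\mu$, a sample from $\pi$, or $\hat x$, respectively.
\end{proof}

\begin{remark}
For $n=2$ and $\kappa=16e^m$, and also for $n=m$ and $\kappa=16$, we have $\mathcal E_{\rm rule}\asymp m\delta$ and $\mathcal E_{\rm opt}\asymp\sqrt m\,\delta$. In the first case, adding fresh noise to an already inexact iteration reduces its worst-case limiting error by a factor of order $\sqrt m$.
\end{remark}

\section{Conclusion}\label{s:con}

For independent unbiased smooth surrogates with bounded gradients and $\kappa\geq16$, we have determined the order of the worst-case expected limiting error of the distributed subgradient method, and that of the best possible method. The bound $m\delta$ of \cite{ZZT} improves to order $\sqrt m\,\delta$ in expectation on the line, but it cannot be improved uniformly in $\kappa$ in any higher dimension. All our statements about the rules are asymptotic. It remains open how many iterations are needed before the term $(n-1)\ln\kappa$ appears.

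\end{document}
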